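# Which Solution Does the Bellman Equation Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous state spaces the Bellman equation has many solutions, and only one stabilizes the system. We determine which one is obtained when a random value function is conditioned to have Bellman error at most $\epsilon$. The main results concern analytic nonlinear systems with generic poles, trained near an equilibrium with an infinite power-series model. The answer depends on the time step. With the Hamilton-Jacobi-Bellman residual and $n\ge3$ states, the probability of the stable solution **tends to zero** as $\epsilon\to0$. With the same residual averaged over a fixed time step, however small, it **tends to one**, although the exact solutions have not changed. The transition occurs at time steps of order $1/\log(1/\epsilon)$. The discrete-time Bellman equation also selects the stable solution, without a positive-definite architecture. These results follow from one formula for the odds of every solution, whose leading term depends on the system only through its closed-loop poles.

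## 1 Introduction

Value-based methods fit a function to the Bellman equation and then act greedily with respect to it. For a continuous-time system, the equation can be imposed in differential form, as the Hamilton-Jacobi-Bellman (HJB) equation, or over a time step (Vrabie and Lewis, 2009). Both forms express the same principle of optimality.

You, Molu and Abraham (2025) pointed out that a perfect fit can give a useless controller. The linear-quadratic regulator (LQR) has exponentially many solutions in both continuous and discrete time, and their networks converged to unstable ones. They attributed this to the imbalance in the number of solutions and proposed a positive-definite architecture.

*Their work leaves two questions open.*

**Solution Selection:** Counting treats all solutions as equally likely. A learner only reaches a small error, and the set of approximate solutions may be much larger around one solution than around another. What are the actual odds?

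**Nonlinear Systems and Expressive Models:** The count concerns quadratic functions and linear dynamics. What happens for a nonlinear system and a model rich enough to reach any accuracy?

We answer both questions for a learner that samples from a prior conditioned on small Bellman error. At tolerance $\epsilon$, the loss resolves Taylor coefficients up to a degree $k\asymp\log(1/\epsilon)$. Let $h$ be the time step and $n$ the state dimension. Our main contributions are:

1. A formula for the odds of all solutions of a nonlinear problem, for a model with infinitely many parameters (Theorem 5).
2. A failure mode that worsens with accuracy. If $hk$ is small, in particular for the HJB equation, the stable solution has probability $e^{-\Theta(k^n)}$ (Theorem 6).
3. A remedy that leaves the model unchanged. If $hk$ is large, all unstable solutions together have probability $e^{-\Theta(hk^{n+1})}$ (Theorem 7). The threshold is sharp for real poles, and the stable solution also wins in discrete time (Corollary 8 and Theorem 9).

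Section 2 gives the setting and Section 3 computes the odds. Section 4 derives the failure mode and Section 5 the remedy. Section 6 discusses earlier work. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Problem Setting

We consider the undiscounted infinite-horizon problem with dynamics and running cost
$$\dot x=f(x)+G(x)u,\qquad l(x,u)=q(x)+u^\top Ru,\qquad x\in\mathbb R^n .$$
The functions $f,G,q$ are real analytic near the origin, with $f(x)=Ax+O(|x|^2)$, $G(0)=B$ and $q(x)=x^\top Qx+O(|x|^3)$. Here $|x|=\max_i|x_i|$. We assume that $Q,R\succ0$ and that $(A,B)$ is controllable. LQR is the case without higher-order terms.

Put $S(x)=G(x)R^{-1}G(x)^\top$. For symmetric $P$, define
$$A_P=A-S(0)P,\qquad \mathcal R(P)=A^\top P+PA-PS(0)P+Q .$$
The Riccati equation $\mathcal R(P)=0$ has a solution $P_\emptyset$ for which $A_{P_\emptyset}$ is Hurwitz. The eigenvalues $\lambda_1,\dots,\lambda_n$ of this matrix are the *poles*. A *mode* is a real pole or a conjugate pair.

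We use the classification of Willems (1971); see also Lancaster and Rodman (1995).

> Let $(A,B)$ be controllable and let $Q$ be any symmetric matrix for which a stabilizing symmetric solution exists. That solution is unique, and the real symmetric solutions correspond one-to-one to the real invariant subspaces of its closed-loop matrix. The closed loop attached to a subspace keeps the eigenvalues on that subspace and negates the others.

Suppose the poles are distinct and form $s$ modes. Then there are $2^s$ real symmetric solutions $P_I$. (The count $\binom{2n}{n}$ of You et al. includes nonsymmetric and complex matrices.) The *label* $I\subset\{1,\dots,n\}$ is a union of modes, and $A_{P_I}$ has eigenvalues
$$\mu^I_i=-\bar\lambda_i\quad(i\in I),\qquad \mu_i^I=\lambda_i\quad(i\notin I).$$
A label is *mixed* if it is neither empty nor all of $\{1,\dots,n\}$. Mixed labels exist when $s\geq2$, and so whenever $n\ge3$.

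**Assumption 1.** The poles are distinct, and the vector $a\in\mathbb R^s$ of decay rates $-\operatorname{Re}\lambda_i$, one per mode, satisfies $|\beta\cdot a|\ge c\|\beta\|_1^{-\tau}$ for some $c,\tau>0$ and all nonzero $\beta\in\mathbb Z^s$.

Almost every $a$ satisfies this inequality. Assumption 1 is in force everywhere except in Theorem 1.

### 2.2 Bellman Equation

Our candidates are analytic functions $V(x)=x^\top Px+O(|x|^3)$, with no sign condition on $P$. The greedy policy and its closed loop are
$$u_V=-\tfrac12R^{-1}G^\top\nabla V,\qquad b_V=f-\tfrac12S\nabla V .$$
The origin is an equilibrium of $b_V$, with linearization $A_P$. We call $V$ *stable* if $A_P$ is Hurwitz. The label $I(V)$ is that of the Riccati solution nearest to $P$, with ties broken in a fixed order.

The HJB residual is
$$\delta^0_V=l(\cdot,u_V)+b_V\cdot\nabla V=q+f\cdot\nabla V-\tfrac14\nabla V^\top S\nabla V .$$
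Let $x_t$ be the greedy trajectory from $x$. The temporal difference error over a step $h>0$ is
$$\delta_V^h(x)=\frac1h\Big[\int_0^hl(x_t,u_V(x_t))\,dt+V(x_h)-V(x)\Big]=\int_0^1\delta^0_V(x_{th})\,dt. \tag{1}$$

### 2.3 Sampling a Solution

Let $\nu$ be a probability measure on $[-1,1]^n$ that dominates a positive multiple of Lebesgue measure near the origin. Training states are $r\xi$, where $\xi\sim\nu$ and the radius $r$ is fixed. For any fixed $p\in[1,\infty]$, the loss is
$$\mathcal L_h(V)=\|\delta_V^h\|,\qquad \|w\|:=r^{-2}\|w(r\,\cdot)\|_{L^p(\nu)} .$$
The loss is infinite if (1) is undefined on the training set. Given a prior $\mathbb P$ on candidates, we study
$$\Pi_{\epsilon,h}=\mathbb P(\,\cdot\mid\mathcal L_h\le\epsilon),$$
and write $\Pi_{\epsilon,h}(I)$ for the probability that $I(V)=I$.

The Gibbs measure proportional to $e^{-\beta\mathcal L_h^2}\,d\mathbb P$ is a mixture of these laws, with mixing density proportional to $\mathbb P(\mathcal L_h\le\epsilon)\,\epsilon e^{-\beta\epsilon^2}$. For our priors the mixture concentrates at $\epsilon=0$ as $\beta\to\infty$. Our limits at fixed $h$ therefore also hold for low-temperature Gibbs measures, which in finite dimensions are the equilibrium laws of Langevin training.

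Except in Theorem 1, $P$ is bounded under the prior. We fix $h_0>0$ so that $h_0\sup\|A_P\|_{\rm op}<\pi$ over its support, and we take $0\le h\le h_0$. The quadratic part of (1) has matrix
$$\int_0^1e^{thA_P^\top}\,\mathcal R(P)\,e^{thA_P}\,dt. \tag{2}$$
The operator applied to $\mathcal R(P)$ has eigenvalues $\int_0^1e^{tz}dt$ with $|z|<2\pi$. It is therefore invertible, uniformly in $P$ and $h$.

Positive constants $c,C$ may change from line to line. They may depend on the control problem, the prior, $\nu$ and $h_0$, but not on $r$, $\epsilon$, $h$ or any degree.

## 3 On the Odds of the General Solutions

We begin with quadratic models, pass to polynomials, and then treat nonlinear problems with an infinite model.

### 3.1 Quadratic Models

For LQR and $V=x^\top Px$, the HJB residual is $x^\top\mathcal R(P)x$. The first result applies to any loss computed from this residual, on any fixed data set and at any tolerance or temperature, with a flat prior.

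**Theorem 1.** *Let $n\ge2$, and let $P$ be a random symmetric matrix whose density is a function of $\mathcal R(P)$. Then $A_P$ is Hurwitz with probability at most $2^{-\lceil n/2\rceil}$. Suppose further that*
$$\max_{i\ne j}\frac{|\lambda_i-\lambda_j|}{|\bar\lambda_i+\lambda_j|}<\vartheta<1$$
*and that the law is supported where $\mathcal R(P)$ is sufficiently small. Then the probability is at most $\vartheta^{\,n^2/4-1}$.*

*Proof.* The derivative of $\mathcal R$ is $X\mapsto A_P^\top X+XA_P$. Its determinant on symmetric matrices is $J(P)=\prod_{i\le j}(\mu_i+\mu_j)$, where the $\mu_i$ are the eigenvalues of $A_P$. This polynomial is nonzero at $P_\emptyset$, so its zero set is null. If the density is $g\circ\mathcal R$, the area formula gives
$$\Pr(P\in E)=\int g(Y)\sum_{P\in E,\ \mathcal R(P)=Y}|J(P)|^{-1}\,dY .$$
By Sard's theorem it suffices to consider regular values $Y$.

Suppose the fiber over such a $Y$ contains a stabilizing matrix, with poles $\lambda_i(Y)$. Apply Willems' classification with $Q-Y$ in place of $Q$. If a pole were repeated, some solution would keep one copy and negate another, making $J$ vanish. So the poles are distinct, and the fiber has at least $2^{\lceil n/2\rceil}$ points. Relative to the stabilizing point, the point with label $I$ has weight
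$$\prod_{i\in I,\ j\notin I}\frac{|\bar\lambda_i(Y)+\lambda_j(Y)|}{|\lambda_i(Y)-\lambda_j(Y)|}.$$
Every factor exceeds one, because both poles lie in the left half-plane. This proves the first bound.

For small $Y$, every factor exceeds $1/\vartheta$ by continuity. Some label has size within one of $n/2$, and its product has at least $n^2/4-1$ factors. ∎

Thus the optimal solution is tied with the fully unstable one for the least weight. With ten distinct poles in $[-2,-1]$, counting suggests a success probability of about $10^{-3}$. At small tolerance the probability is below $10^{-11}$.

### 3.2 Linearization at the General Solutions

Every Riccati solution continues to a solution of the nonlinear problem.

**Lemma 2.** *For each label $I$, the HJB equation has a unique real analytic solution $V_I=x^\top P_Ix+O(|x|^3)$ near the origin. Its closed loop $b_I$ takes the form $\dot z_i=\mu_i^Iz_i$ in suitable holomorphic coordinates.*

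*Proof.* See Appendix A.1. ∎

The solution $V_\emptyset$ is the local optimal value function (Lukes, 1969). We have
$$\delta^0_{V_I+w}=b_I\cdot\nabla w-\tfrac14\nabla w^\top S\nabla w .$$
So the derivative of $V\mapsto\delta_V^h$ at $V_I$ is $L_Iw=b_I\cdot\nabla w$ for $h=0$. For $h>0$ it is $L_Iw=(w\circ\Phi_h-w)/h$, where $\Phi$ is the flow of $b_I$. In both cases
$$L_Iz^\alpha=\psi_h(\alpha\cdot\mu^I)\,z^\alpha,\qquad \psi_h(\zeta)=\frac{e^{h\zeta}-1}{h},\quad\psi_0(\zeta)=\zeta. \tag{3}$$

For real $k\geq2$, let $\mathcal A_k=\{\alpha\in\mathbb N^n:2\le|\alpha|\le k\}$, where $|\alpha|=\sum_i\alpha_i$. Let $\mathcal P_k$ be the span of the monomials $x^\alpha$ with $\alpha\in\mathcal A_k$. On Taylor polynomials of degree at most $k$, the logarithm of $|\det L_\emptyset/\det L_I|$ is
$$W_I(k,h)=\sum_{\alpha\in\mathcal A_k}\log\frac{|\psi_h(\alpha\cdot\lambda)|}{|\psi_h(\alpha\cdot\mu^I)|}. \tag{4}$$

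**Lemma 3.** *For all large $k$ and all $h\ge0$:*

1. *Every label satisfies $\sum_{\alpha\in\mathcal A_k}\log^2\big(|\psi_h(\alpha\cdot\mu^I)|/k\big)\le Ck^n(1+hk)^2$. In particular, $|W_I(k,h)|\le Ck^n(1+hk)$.*
2. *If $I$ is mixed and $hk\le c$, then $W_I(k,h)\ge ck^n$.*
3. *If $I\ne\emptyset$, then $W_I(k,h)\le Ck^n-chk^{n+1}$.*

*Proof.* Write $\alpha\cdot\lambda=-v+\mathrm iy$ and $\alpha\cdot\mu^I=v'+\mathrm iy$. The imaginary parts agree, and $ck^{-\tau}\le|v'|\le v\le Ck$.

(1) Fix $\alpha_2,\dots,\alpha_n$. As $\alpha_1$ varies, $v'$ runs through an arithmetic progression with a fixed nonzero step. The two terms nearest zero contribute $O(\log^2k)$ to the sum of $(\log^+(k/|v'|))^2$. The others contribute at most $2\sum_{j\ge1}(\log^+(Ck/j))^2=O(k)$. Hence
$$\sum_{\alpha\in\mathcal A_k}\big(\log^+(k/|v'|)\big)^2\le Ck^n. \tag{5}$$
Now use $|\operatorname{Re}\zeta|e^{-h|\zeta|}\le|\psi_h(\zeta)|\le|\zeta|e^{h|\zeta|}$. The bound on $W_I$ follows by Cauchy–Schwarz.

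(2) At $h=0$ the summand in (4) is
$$\frac12\log\frac{v^2+y^2}{v'^2+y^2}\ \ge\ \frac{v^2-v'^2}{2(v^2+y^2)}\ \ge\ 0 .$$
If $I$ is mixed and every $\alpha_i$ lies in $[k/(2n),k/n]$, then $v^2-v'^2\ge ck^2$. So $W_I(k,0)\ge ck^n$. For small $hk$, passing from $\psi_0$ to $\psi_h$ changes each summand by $O(hk)$.

(3) The case $h=0$ follows from (1). For $h>0$, the identity
$$|e^{t+\mathrm iy}-1|^2=4e^t\big(\sinh^2(t/2)+\sin^2(y/2)\big)$$
and the inequality $|v'|\le v$ show that the ratio in (4) is largest when $y=0$. There it equals
$$e^{-h\max(v',0)}\,\frac{1-e^{-hv}}{1-e^{-h|v'|}}\ \le\ e^{-h\max(v',0)}\,\frac{v}{|v'|},$$
by concavity of $1-e^{-t}$. By (5), $\sum\log(v/|v'|)\le Ck^n$. Since $I\ne\emptyset$, the linear form $v'$ is positive on an open subcone of the positive orthant. Hence $\sum\max(v',0)\ge ck^{n+1}$. ∎

Parts 2 and 3 describe competing effects. At a saddle, growth and decay partly cancel in $\alpha\cdot\mu^I$, so the HJB residual is less sensitive to the coefficient of $z^\alpha$. Over a positive time step, monomials dominated by unstable coordinates are amplified exponentially in their degree, so their coefficients must be tuned much more finely.

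### 3.3 Polynomial Models

**Theorem 4.** *Consider LQR with any training radius. Let the prior on $\mathcal P_d$ have a continuous, compactly supported density $\varphi$ that is positive at every $V_I$. Then*
$$\lim_{\epsilon\to0}\frac{\Pi_{\epsilon,h}(I)}{\Pi_{\epsilon,h}(\emptyset)}=\frac{\varphi(V_I)}{\varphi(V_\emptyset)}\,e^{W_I(d,h)} .$$

*Proof.* A limit of candidates with vanishing loss has zero residual near the origin. By (2), its quadratic part is some $V_I=x^\top P_Ix$. If it had a lowest nonzero term $w$ of degree at least three, its residual would begin with $L_Iw\ne0$. By compactness, the sublevel sets in the support therefore shrink to the points $V_I$.

For LQR, $L_I$ is an automorphism of $\mathcal P_d$, and $\mathcal L_h(V_I+w)=(1+o(1))\|L_Iw\|$ as $w\to0$. The prior mass of the sublevel set near $V_I$ is thus asymptotic to
$$\varphi(V_I)\,|\det L_I|^{-1}\operatorname{vol}\{y\in\mathcal P_d:\|y\|\le\epsilon\}.$$
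The volume is the same for all labels and cancels. ∎

In particular, changing the training distribution or the exponent $p$ does not change the limiting odds.

### 3.4 The Nonlinear Case

A nonlinear problem generally has no polynomial solution. We therefore use the polynomial critic of adaptive dynamic programming (Abu-Khalaf and Lewis, 2005) with all monomials included:
$$V(x)=\sum_{|\alpha|\ge2}\theta_\alpha\,\rho^{2-|\alpha|}x^\alpha. \tag{6}$$
The weights are independent, with a common density $\varphi$ on $[-M,M]$ that is positive and Lipschitz on that interval. Uniform and truncated Gaussian weights are examples.

We choose $M$ and $\rho$ so that the model represents every solution with room to spare. Precisely, $f,G,q$ and all $V_I$ are holomorphic near the closed polydisc of radius $\rho$, and the weights of each $V_I$ lie in $[-M/2,M/2]$. This holds for large $M$ and small $\rho$. For LQR, every $\rho$ is allowed. For $r<\rho$, define
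$$k=\frac{\log(1/\epsilon)}{\log(\rho/r)} .$$

**Theorem 5.** *For every $\eta>0$ there is $\kappa_0>0$ with the following property. Fix $r\le\kappa_0\rho$. For all sufficiently small $\epsilon$, all $h\in[0,h_0]$ and all labels $I$,*
$$\left|\log\frac{\Pi_{\epsilon,h}(I)}{\Pi_{\epsilon,h}(\emptyset)}-W_I(k,h)\right|\le\eta\,k^n(1+hk). \tag{7}$$
*Moreover, every candidate (6) with $\mathcal L_h(V)\le\epsilon$ satisfies*
$$|V(x)-V_{I(V)}(x)|\le\sqrt\epsilon\,|x|^2\qquad\text{for }|x|\le r. \tag{8}$$

*Proof.* See Appendix A.2. ∎

The argument for Theorem 4 does not apply directly, since the number of relevant parameters grows as $\epsilon\to0$. The loss determines the low-degree coefficients and the prior determines the high-degree ones. Between them lies a band of degrees where both matter. The proof controls this band by convexity.

The radius $r$ stays fixed as $\epsilon\to0$. For LQR, scale invariance makes $\kappa_0$ independent of $\rho$, so any training radius is covered by taking $\rho$ large.

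## 4 A Failure Mode That Grows with Accuracy

From now on the prior is (6). By (8), when $\epsilon$ is small, a candidate with loss at most $\epsilon$ is stable exactly when its label is empty.

**Theorem 6.** *Suppose there are at least two modes. There are $\kappa_0,c,C>0$ such that, for $r\le\kappa_0\rho$, sufficiently small $\epsilon$ and $0\le h\le c/k$,*
$$e^{-Ck^n}\le\Pi_{\epsilon,h}(V\text{ is stable})\le e^{-ck^n}.$$
*With probability tending to one, the origin is a saddle of the learned closed loop.*

*Proof.* Apply Theorem 5 with $\eta$ small compared with the constant in Lemma 3(2). A mixed label is then at least $e^{ck^n}$ times as likely as the empty label. Lemma 3(1) bounds all odds by $e^{Ck^n}$, which gives the lower bound. For the full label, $v'=v$ in the proof of Lemma 3, so $W_I=-h\sum_\alpha v\le0$. This label is therefore also negligible beside a mixed one. ∎

The model contains the optimal value function and the data are exact. Yet as the HJB tolerance tends to zero, the probability of a stable controller decays faster than any power of $\epsilon$. Counting cannot explain this, since the number of solutions is fixed.

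## 5 What Can Be Done

### 5.1 Approach 1: Keeping a Time Step

**Theorem 7.** *There are $\kappa_0,c,C>0$ such that, for $r\le\kappa_0\rho$, sufficiently small $\epsilon$ and $C/k\le h\le h_0$,*
$$e^{-Chk^{n+1}}\le\Pi_{\epsilon,h}(V\text{ is not stable})\le e^{-chk^{n+1}}.$$
*In particular, for every fixed $h\in(0,h_0]$, with probability tending to one, $V$ is stable and $|V(x)-V_\emptyset(x)|\le\sqrt\epsilon\,|x|^2$ for $|x|\le r$.*

*Proof.* For large $hk$, parts 1 and 3 of Lemma 3 place $W_I(k,h)$ between $-Chk^{n+1}$ and $-chk^{n+1}$ for every $I\neq\emptyset$. The error in (7) is at most $2\eta hk^{n+1}$. Choose $\eta$ small, sum over the labels, and use (8). ∎

Theorems 6 and 7 apply to the same system, prior and training set, and the exact solutions in the model are the same for every $h\in[0,h_0]$. The limits $h\to0$ and $\epsilon\to0$ therefore select different controllers when taken along different paths. For real poles the dividing line is sharp.

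**Corollary 8.** *Suppose that $n\ge2$ and the poles are real. There is $\sigma_*\in(0,\infty)$, depending only on the poles, with the following property. Fix $\sigma\geq0$ with $\sigma\ne\sigma_*$, fix $r/\rho$ sufficiently small, and set $h=\sigma/k$. As $\epsilon\to0$, the probability of stability tends to $0$ if $\sigma<\sigma_*$ and to $1$ if $\sigma>\sigma_*$.*

*Proof.* Since $\psi_{\sigma/k}(k\zeta)=k\psi_\sigma(\zeta)$, the quantity $k^{-n}W_I(k,\sigma/k)$ is a Riemann sum for
$$w_I(\sigma)=\int_{\xi\ge0,\ \sum\xi_i\le1}\log\frac{|\psi_\sigma(\xi\cdot\lambda)|}{|\psi_\sigma(\xi\cdot\mu^I)|}\,d\xi .$$
The sums converge, because the integrand is continuous off a hyperplane and the summands are bounded in mean square by Lemma 3(1).

For real $\zeta\neq 0$ and $\sigma>0$,
$$\sigma\,\partial_\sigma\log|\psi_\sigma(\zeta)|=\frac{\sigma\zeta}{1-e^{-\sigma\zeta}}-1,$$
which is strictly increasing in $\zeta$. If $I\ne\emptyset$, then $\xi\cdot\lambda<\xi\cdot\mu^I$ almost everywhere, so $w_I$ is strictly decreasing. By Lemma 3, $\max_{I\ne\emptyset}w_I$ is positive for small $\sigma$ and negative for large $\sigma$. Let $\sigma_*$ be the point where it changes sign, and apply Theorem 5 with $\eta(1+\sigma)<|\max_{I\ne\emptyset}w_I(\sigma)|$. ∎

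### 5.2 Approach 2: Working in Discrete Time

Consider $x^+=f(x)+G(x)u$, with the same hypotheses on $f,G,q,R$ and with $A$ invertible. Write the optimal closed-loop eigenvalues as $e^{\lambda_i}$. Assume that they are distinct and that their decay rates $-\operatorname{Re}\lambda_i$, one per real eigenvalue or conjugate pair, satisfy Assumption 1.

Fix a small $\gamma>0$. If $R+B^\top PB\succeq\gamma\,\mathrm{Id}$ and $x$ is small, then $l(x,u)+V(f(x)+G(x)u)$ has a unique local minimizer $u_V(x)$ near $u=0$. Define
$$\delta_V(x)=l(x,u_V(x))+V\big(f(x)+G(x)u_V(x)\big)-V(x).$$
The loss is $\|\delta_V\|$ for these candidates and infinite for the others.

**Theorem 9.** *Let $M$ be large and let $\gamma$, $\rho$ and $r/\rho$ be small. Condition the prior (6) on loss at most $\epsilon$. For sufficiently small $\epsilon$, with probability at least $1-e^{-ck^{n+1}}$, the greedy closed loop is locally exponentially stable and $V$ is within $\sqrt\epsilon\,|x|^2$ of the stabilizing analytic solution on $|x|\le r$.*

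*Proof.* See Appendix A.3. ∎

## 6 Related Work

**Solutions of the Bellman Equation.** The closest work is You et al. (2025), who raised the selection problem and observed it in trained networks. The classification of Riccati solutions is due to Willems (1971), and the stabilizing analytic solution to Al'brekht (1961) and Lukes (1969). Lemma 2 is an application of Pöschel (1986). Recent methods isolate the stable solution through an added condition: positivity in the error certificates of Liu (2026), or a prescribed Hessian at the equilibrium in Hamzi and Vaidya (2026). We instead compute the preference of the loss when all solutions remain available.

**Volumes of Minima.** Weighting minima by determinants is Laplace's method (Hwang, 1980). Conditioning a prior on a differential equation is developed by Cockayne et al. (2019), and Xu et al. (2026) study the associated Jacobian factor. The idea that volume explains what networks learn appears in Valle-Pérez et al. (2019) and Mingard et al. (2021). Barajas-Solano (2026) applies a volume-based measure of flatness to physics-informed networks. To our knowledge, the link between these volumes and closed-loop stability, and its reversal with the time step, are new.

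**Time Steps in Reinforcement Learning.** Residuals of the form (1) are used in integral reinforcement learning (Vrabie and Lewis, 2009). Baird (1994) and Tallec et al. (2019) showed that action values lose their dependence on the action as the time step shrinks. The effect found here is different, since it concerns state values and occurs with exactly computed greedy actions.

## 7 Conclusion

Nonuniqueness alone does not decide whether the Bellman equation is enough for learning control. For the model studied here, accurate solutions of the HJB equation are almost all unstable once the system has two modes. Accurate solutions over a fixed time step are almost all near-optimal. The time step needed is of order $1/\log(1/\epsilon)$.

The main limitation is that the theorems describe conditioned priors and Gibbs measures. They do not give mixing times or describe a finite run of gradient descent on a multilayer network. The nonlinear results also require analytic data, generic poles and a training region near the equilibrium. Since the loss (1) makes no reference to a target state, it would be interesting to know whether it also selects stable limit cycles.

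## A Additional Proofs

### A.1 Proof of Lemma 2

We use the following special case of Pöschel (1986), also stated as Theorem 1.6 in Raissy (2007).

> Let $\Psi$ be a local biholomorphism fixing $0\in\mathbb C^{2n}$, whose derivative is diagonalizable with eigenvalues $\zeta_1,\dots,\zeta_{2n}$. Suppose that $|\zeta_1^{\alpha_1}\cdots\zeta_n^{\alpha_n}-\zeta_j|\ge c|\alpha|^{-\tau}$ for all $|\alpha|\ge2$ and $j\le2n$. Then $\Psi$ has a local invariant complex manifold, tangent to the eigenspace of $\zeta_1,\dots,\zeta_n$, on which it is holomorphically linearizable.

Let $\Psi_t$ be the Hamiltonian flow of
$$H(x,p)=q(x)+f(x)\cdot p-\tfrac14p^\top S(x)p .$$
Write $\mu=\mu^I$ and $\Lambda=\operatorname{diag}\mu$. The linearized vector field has simple eigenvalues $\pm\mu_j$, and the eigenvectors for $\mu_1,\dots,\mu_n$ span the graph $p=2P_Ix$.

For $|\alpha|\ge2$, we have $\operatorname{Re}(\alpha\cdot\mu\pm\mu_j)=\beta\cdot a$ for an integer vector with $1\le\|\beta\|_1\le|\alpha|+1$. By Assumption 1, Pöschel's theorem applies to $\Psi_{t_0}$ for a small $t_0>0$. It gives a holomorphic embedding $\iota$, tangent to this graph, with $\Psi_{t_0}\circ\iota=\iota\circ e^{t_0\Lambda}$.

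By nonresonance, this equation determines the Taylor series of $\iota$ from its linear part. The map $\Psi_t\circ\iota\circ e^{-t\Lambda}$ satisfies the same equation and has the same linear part. Hence $\Psi_t\circ\iota=\iota\circ e^{t\Lambda}$ for every $t$.

The function $H\circ\iota$ and the form $\iota^*(\sum dp_i\wedge dx_i)$ are therefore invariant under $e^{t\Lambda}$. Since $\alpha\cdot\mu\ne0$ for every nonzero $\alpha\in\mathbb N^n$, and $H(0)=0$, all their Taylor coefficients vanish. The image of $\iota$ is thus a graph $p=\nabla V_I(x)$ on which $H=0$. The $x$-component of $\iota$ linearizes $b_I$.

Finally, each homogeneous term of $V_I$ of degree at least three is determined from the lower terms by the real operator $w\mapsto(A_{P_I}x)\cdot\nabla w$. Its eigenvalues $\alpha\cdot\mu$ are nonzero. So $V_I$ is real and unique. ∎

### A.2 Proof of Theorem 5

Rescale $x$ and $u$ by $\rho$, and values by $\rho^2$. We may then assume that $\rho=1$ and that the training radius is $\kappa=r/\rho$, so that $\epsilon=\kappa^k$. Fix $\eta\in(0,1/4)$. It suffices to prove (7) with $C\sqrt\eta$ in place of $\eta$, where $C$ does not depend on $\eta$.

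Set
$$d=\lceil(1+\eta)k\rceil+1,\qquad d'=\lfloor(1-\eta)k\rfloor .$$
Then $\kappa^{d-1}\le\epsilon^{1+\eta}$ and $\epsilon\kappa^{-d'}\le\epsilon^\eta$. Only finitely many constants $C$ occur below. We choose $\kappa_0$ so small that each satisfies
$$C^d\le\epsilon^{-\eta/4} \tag{9}$$
for all small $\epsilon$.

Split $\mathcal P=\mathcal P_d$ into $\mathcal P'$, spanned by degrees at most $d'$, and $\mathcal P''$, spanned by the remaining degrees. Write $y=y'+y''$ accordingly. For large $k$,
$$D:=\dim\mathcal P\le Ck^n,\qquad D'':=\dim\mathcal P''\le C\eta k^n .$$
Let $T$ denote Taylor truncation at degree $d$. For $w=\sum w_\alpha x^\alpha\in\mathcal P$ and $0\le t\le1$, put
$$|w|_\infty=\max_\alpha|w_\alpha|,\qquad [w]_t=\sum_\alpha|w_\alpha|\,t^{|\alpha|-2}.$$
Then
$$\|w\|\le[w]_\kappa\le C^d\|w\|. \tag{10}$$
For the second inequality, expand $\kappa^{-2}w(\kappa\,\cdot)$ in tensor Legendre polynomials on a cube where $\nu$ dominates a multiple of Lebesgue measure. Each expansion coefficient is at most $C^d\|w\|$ in absolute value, and each basis polynomial has absolute coefficient sum at most $C^d$.

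**Step 1: reduction to Taylor polynomials.** Every candidate satisfies $|\nabla V(x)|\le C|x|$ on the complex polydisc $|x|\le1/2$. There $|b_V|\le C|x|$ and $|\delta_V^0|\le C|x|^2$. By Gronwall's inequality, trajectories from $|x|\le1/C$ stay in this polydisc until time $h_0$. Cauchy's estimates then bound the coefficient of $x^\alpha$ in $\delta_V^h$ by $C^{|\alpha|}$.

Changing $V$ by $O(|x|^{d+1})$ changes the flow by $O(|x|^d)$, and hence changes $\delta^h_V$ by $O(|x|^{d+1})$. So $T\delta_V^h=F(TV)$ for a map $F$ on $\mathcal P$. Summing the tail gives
$$\|\delta_V^h-F(TV)\|\le C^d\kappa^{d-1}\le C^d\epsilon^{1+\eta}. \tag{11}$$

Fix a label $I$, and let $L=TL_I$ on $\mathcal P$. Let $0<t\leq 1$, and let $w$ have complex coefficients with $[w]_t\le1$. Then $|\nabla w(x)|\le2|x|$ for $|x|\le t/2$. The preceding argument bounds $\delta^h_{V_I+w}$ by $Ct^2$ on $|x|\le t/C$, so $[F(TV_I+w)]_t\le C^d$. This map is holomorphic in $w$, vanishes at $w=0$ and has derivative $L$ there. Cauchy's estimates along complex lines give
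$$[F(TV_I+w)-Lw]_t\le C^d[w]_t^2\qquad\text{if }[w]_t\le c. \tag{12}$$

**Step 2: bounds on $L$.** The operator $L$ does not lower degree, so it preserves $\mathcal P''$. Call its restriction $L''$. By (3), the eigenvalues of $L$ are $\psi_h(\alpha\cdot\mu^I)$ for $\alpha\in\mathcal A_d$. Those of $L''$ are the ones with $|\alpha|>d'$.

The Taylor coefficients of $b_I$ are absolutely summable. Hence $X=T(b_I\cdot\nabla)$ has norm at most $Cd$ for $|\cdot|_\infty$. Since $L=\psi_h(X)$,
$$|Lw|_\infty\le N|w|_\infty,\qquad N=Cd\,e^{Chd}, \tag{13}$$
and we use the same $N$ for all labels.

By Cauchy's estimates, the coordinate change of Lemma 2 and its inverse act on $\mathcal P$ by matrices with entries at most $C^d$. By Assumption 1, each eigenvalue of $L$ has modulus at least $C^{-d}$. So the entries of $L^{-1}$ are at most $C^d$. Since $L^{-1}$ does not lower degree,
$$|L^{-1}y|_\infty\le C^d|y|_\infty,\qquad[L^{-1}y]_t\le C^d[y]_t\quad(0<t\le1). \tag{14}$$

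**Step 3: linearizing the event.** Let $E_I$ be the event that $\mathcal L_h(V)\le\epsilon$ and $I(V)=I$. Put
$$w=T(V-V_I),\qquad K=\{y\in\mathcal P:\|y\|\le\epsilon\},\qquad t_\pm=1\pm\epsilon^{\eta/2}.$$
We claim that, on the support of the prior,
$$\{Lw\in t_-K\}\subset E_I\subset\{Lw\in t_+K\}. \tag{15}$$

If $Lw\in t_-K$, then $[w]_\kappa\le C^d\epsilon$ by (10) and (14). In particular, $I(V)=I$. By (9), (11) and (12), the loss differs from $\|Lw\|$ by at most $\epsilon^{1+\eta/2}$. This proves the first inclusion.

For the second, let $V\in E_I$. By (10) and (11), $[F(TV)]_\kappa\le\epsilon_1$, where $\epsilon_1=C^d\epsilon$. By (2), $\mathcal R(P)=O(\epsilon_1)$. The matrix $P$ ranges over a compact set and the zeros of $\mathcal R$ are nondegenerate. Hence $[w]_0\le C\epsilon_1$.

By (12) and (14), there is $\Theta=C^d$ such that $[w]_0\le\Theta\epsilon_1$ and
$$[w]_t\le\Theta\big(\epsilon_1+[w]_t^2\big)\qquad\text{whenever }0<t\le\kappa\text{ and }[w]_t\le c .$$
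By (9), $2\Theta\epsilon_1\le c$ and $4\Theta^2\epsilon_1<1$. So the continuous function $t\mapsto[w]_t$ cannot reach the value $2\Theta\epsilon_1$. It follows that $[w]_\kappa\le C^d\epsilon$, and (11) and (12) give the second inclusion.

The terms of $V-V_I$ above degree $d$ contribute at most $C^d\kappa^{d-1}|x|^2$ on $|x|\leq\kappa$. Together with the bound on $[w]_\kappa$, this proves (8).

**Step 4: removing the prior density.** Suppose $y=Lw\in2K$. By (9), (10) and (14),
$$|w'|_\infty+|L^{-1}y'|_\infty\le C^d\epsilon\kappa^{-d'}\le\epsilon^{\eta/2}. \tag{16}$$
The weights of $V_I$ are absolutely summable, $\log\varphi$ is Lipschitz, and $D\epsilon^{\eta/2}\to0$. On this set, within the support of the prior, the density of $TV$ is therefore $\varphi(0)^De^{O(D'')}$.

Let $\mathcal C=\{y\in\mathcal P:|y|_\infty\le M\}$ and $\mathcal C''=\mathcal C\cap\mathcal P''$. For $t=t_\pm$, a change of variables gives
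$$\mathbb P(Lw\in tK)=\frac{\varphi(0)^De^{O(D'')}}{|\det L|}\,U(t),\qquad U(t)=\operatorname{vol}\{y\in tK:\ TV_I+L^{-1}y\in\mathcal C\}. \tag{17}$$
We have $TV_I\in\frac12\mathcal C$ by the choice of prior, and $L^{-1}y'\in\frac14\mathcal C$ by (16). The last condition in (17) is thus implied by $y''\in\frac14L''\mathcal C''$, and it implies $y''\in2L''\mathcal C''$.

**Step 5: the band of intermediate degrees.** For $z\in\mathcal P''$, define
$$g(z)=\operatorname{vol}\{y'\in\mathcal P':y'+z\in K\}.$$
Set
$$Z=N\mathcal C'',\qquad Z_I=\tfrac14L''\mathcal C'',\qquad\Gamma=\int_Zg>0 .$$
The number $\Gamma$ does not depend on the label. By (13), $L''\mathcal C''\subset Z$. Step 4 and scaling give
$$t_-^D\int_{Z_I}g\le U(t_-)\le U(t_+)\le t_+^D\int_{2Z}g. \tag{18}$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $K$ is symmetric and convex, $g$ is even and log-concave. In particular $g(2z)\le g(z)$, so $\int_{2Z}g\le2^{D''}\Gamma$.

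Likewise, $z\mapsto\int_{z+Z_I}g$ is even and log-concave, and hence is largest at $z=0$. This is the inequality of Anderson (1955). Integrating over $z\in2Z$ and using $Z-Z_I\subset2Z$, we obtain
$$\operatorname{vol}(2Z)\int_{Z_I}g\ \ge\ \int_{2Z}\Big(\int_{z+Z_I}g\Big)dz\ \ge\ \operatorname{vol}(Z_I)\,\Gamma .$$
Therefore
$$\int_{Z_I}g\ge8^{-D''}\,|\det(L''/N)|\,\Gamma. \tag{19}$$

**Step 6: conclusion.** Lemma 3(1) and Cauchy–Schwarz give, for every label,
$$\sum_{d'<|\alpha|\le d}\left|\log\frac{|\psi_h(\alpha\cdot\mu^I)|}{N}\right|\le C\big(D''+\sqrt{D''d^n}\big)(1+hd)\le C\sqrt\eta\,k^n(1+hk). \tag{20}$$
This bounds $\big|\log|\det(L''/N)|\big|$. Also, $t_\pm^D\to1$. Combining (15) with (17)–(20),
$$\log\mathbb P(E_I)=\log\big(\varphi(0)^D\Gamma\big)-\log|\det L|+O\big(\sqrt\eta\,k^n(1+hk)\big).$$
Subtract the same formula for the empty label. The first term cancels and the determinants give $W_I(d,h)$. By (20), replacing $W_I(d,h)$ with $W_I(k,h)$ adds an error of the same order. All estimates are uniform in $h\in[0,h_0]$, so (7) follows. ∎

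### A.3 Proof of Theorem 9

We verify the inputs of Appendix A.2 with $h=1$.

**Exact solutions.** With $H$ as in Appendix A.1, the equations
$$x^+=H_p(x,p^+),\qquad p=H_x(x,p^+)$$
define an analytic symplectic map $\Psi:(x,p)\mapsto(x^+,p^+)$ near the origin, because $A$ is invertible. Its derivative has the simple eigenvalues $e^{\pm\lambda_i}$.

The quadratic part of $\delta_V$ vanishes exactly when
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .$$
In that case $p=2Px$ is a real invariant Lagrangian subspace of $D\Psi(0)$. It contains exactly one eigendirection from each reciprocal pair. So the solutions with $R+B^\top PB\succ0$ are indexed by a set of labels, including the empty one, and have closed-loop eigenvalues $e^{\mu_i^I}$. Choose $\gamma$ below the least eigenvalue of $R+B^\top P_IB$ for all of them. They are nondegenerate zeros, since the derivative of the Riccati residual has eigenvalues $e^{\mu_i^I+\mu_j^I}-1\ne0$.

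Apply Pöschel's theorem to $\Psi$. As in Appendix A.1, the symplectic form vanishes on the invariant manifold, which is therefore a graph $p=\nabla V_I(x)$. On this graph the control $-\frac12R^{-1}G(x)^\top p^+$ equals $u_{V_I}(x)$. The envelope theorem gives $\nabla\delta_{V_I}=H_x(x,p^+)-p=0$. Thus $V_I$ is an exact solution, and its closed-loop map $\Phi$ is holomorphically linearizable. Its coefficients are real by the same recursion argument.

**Step 1.** The greedy control solves
$$2Ru+G(x)^\top\nabla V\big(f(x)+G(x)u\big)=0 .$$
Over candidates with $R+B^\top PB\succeq\gamma\,\mathrm{Id}$, the left sides form a bounded holomorphic family near $(0,0)$, with uniformly invertible derivative in $u$ there. The implicit function theorem gives a common polydisc on which $u_V=O(|x|)$ and $\delta_V=O(|x|^2)$. Changing $V$ by $O(|x|^{d+1})$ changes $u_V$ by $O(|x|^d)$ and $\delta_V$ by $O(|x|^{d+1})$. This proves (11).

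For complex $w$ with $[w]_t\le c$, rescale $x,u$ by $t$ and values by $t^2$. The same uniform bounds apply to $V_I+w$, which proves (12).

**Step 2.** By the envelope theorem, $Lw=T(w\circ\Phi-w)$. Its eigenvalues are $\psi_1(\alpha\cdot\mu^I)$. Cauchy's estimates bound its norm by $C^d$, which is (13) with $h=1$. The linearization of $\Phi$ gives (14).

Steps 3–6 now apply, with the discrete Riccati residual in place of (2). They give (7) and (8) with $h=1$. Lemma 3(3) uses only the arithmetic condition on the real parts and the equality of the imaginary parts of $\lambda$ and $\mu^I$, so it also applies. For small $\eta$, every nonempty label therefore has probability at most $e^{-ck^{n+1}}$. Summing over the labels completes the proof. ∎
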